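# Dimension-independent accuracy of the decay model in offset-free Clifford randomized benchmarking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harper *et al.* showed that randomized benchmarking (RB), with its constant offset eliminated, estimates a decay rate with multiplicative precision if the data follow a single exponential. For standard RB with gate-dependent noise, a small average infidelity is known not to justify this model uniformly in the number of qubits. We show that eliminating the offset with a compiled Pauli gate removes the obstruction. Consider uniformly sampled $n$-qubit Clifford gates with static, Markovian, trace-preserving noise of mean process infidelity $\gamma\le1/100$. For every input state, measurement and sequence length $m\ge4$, the offset-free signal lies within $C(3\gamma)^{(m-3)/2}$ of a single exponential, where $C$ is an absolute constant. Examples show that the conclusion fails without offset elimination, that it fails at $m=2$, and that the factor $\sqrt\gamma$ per gate is optimal up to a constant.

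## I. Introduction

Randomized benchmarking (RB) measures the quality of a set of quantum gates by fitting the success probability of random sequences of length $m$ to $Ap^m+B$ [1]. Harper, Hincks, Ferrie, Flammia and Wallman [2], extending a single-qubit technique [3], eliminated $B$ by compiling a bit flip into half of the sequences. They recommended a shortest length of $m=4$, and they proved that a ratio estimator determines $r=1-p$ with multiplicative precision. Their proof takes the decay model as exact. How far it extends to large devices therefore depends on the accuracy of that model when each gate has its own noise.

Proctor *et al.* [4] and Wallman [5] bounded the deviation from the model using worst-case norms of the errors. Helsen *et al.* [6] proved a dimension-independent bound when the mean diamond distance from the ideal gates is at most $1/9$. Worst-case errors, however, can be maximal even when the average infidelity is tiny. Merkel, Pritchett and Fong [7] assumed only a small mean infidelity $\gamma$, but their bound requires $\gamma\ll4^{-n}$ on $n$ qubits. An example in Ref. [6] shows that an exponentially small infidelity really is needed for standard RB. For filtered RB, Heinrich, Kliesch and Roth [8] control the deviation under a spectral condition, with a prefactor that is exponential in $n$.

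In this paper, we show that the modification of Ref. [2], introduced to reduce statistical uncertainty, also removes this limitation. We assume uniformly random Clifford gates, a compiled gate that is a Pauli, and static Markovian noise without leakage. If $\gamma\le1/100$, the deviation from a single exponential is at most $C(3\gamma)^{(m-3)/2}$ for all $m\ge4$, with $C$ independent of $n$. No assumption is made on the size of worst-case errors or of state-preparation and measurement (SPAM) errors. As long as the signal is bounded away from zero, multiplicative precision then follows with a shortest length and a number of measurements that do not grow with $n$. We also give three examples that limit further improvement.

The proof has two parts. First, the compiled Pauli cancels every low-dimensional representation of the Clifford group. Selecting representations with compiled gates is the idea behind character benchmarking [9]. Combined with the Fourier method of Ref. [7], it gives a deviation of order $2^{n/2}O(\gamma)^{(m-1)/2}$, which is small only for $m\gtrsim n/\log(1/\gamma)$. Second, we use complete positivity to remove the factor $2^{n/2}$, at the cost of three gates at the start of the sequence and two at the end. This second step is the main technical contribution.

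In what follows, $d=2^n$ and $N=d^2-1$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the trace, Frobenius and operator norms. The symbol $\mathbb E$ denotes a uniform average, and $C,c$ denote positive absolute constants whose values may change from line to line.

## II. RB protocol

Let $G$ be the $n$-qubit Clifford group modulo phases, and let $\mathcal P\subset G$ be its Pauli subgroup. The ideal action of $g\in G$ is $\omega_g(\cdot)=U_g\cdot U_g^\dagger$. The letters $P,Q,Z$ range over the $N$ non-identity Hermitian Pauli strings, and
$$\omega_g(Z)=\sum_P\omega(g)_{PZ}P .$$
The signed permutation matrices $\omega(g)$ form an irreducible representation $\omega$.

One run of the experiment, for a length $m$ and a compiled gate $a\in\mathcal P$, is as follows.

> 1. Prepare a state $\rho$.
> 2. Apply independent, uniformly random gates $g_1,\dots,g_m\in G$.
> 3. Apply the single gate $a(g_m\cdots g_1)^{-1}$.
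> 4. Measure an effect $0\le E\le\mathbb 1$.

### A. Noise model

Each gate $g$ is implemented by a fixed completely positive, trace-preserving map $\phi_g$ on the $n$ qubits. The dependence on $g$ is arbitrary. The process infidelity of $g$ is $\gamma_g=1-\operatorname{Tr}(\omega_g^\dagger\phi_g)/d^2$, and $\gamma=\mathbb E\gamma_g$. The mean average gate infidelity is $d\gamma/(d+1)$.

Let $\phi(g)$ be the $N\times N$ matrix of $\phi_g$ on traceless operators. The mean depolarizing parameter and the mean unitarity [10] are
$$f=\frac1N\mathbb E\operatorname{Tr}[\omega(g)^T\phi(g)]=1-\frac{d^2}{N}\gamma,\qquad u=\frac1N\mathbb E\|\phi(g)\|_2^2 .$$

A map $\psi=\operatorname{Tr}_{\mathcal E}(V\cdot V^\dagger)$ has the same Frobenius norm as its Choi matrix, which is positive with trace $\|V\|_2^2$. Thus
$$\|\psi\|_2\le\|V\|_2^2. \tag{1}$$
For a channel this gives $1+\|\phi(g)\|_2^2\le d^2$, so $u\le1$. Consequently
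$$\kappa^2:=\frac1N\mathbb E\|\phi(g)-f\omega(g)\|_2^2=u-f^2\le\frac{8\gamma}3. \tag{2}$$

### B. Eliminating the offset

For a matrix-valued function $x$ on $G$, define
$$(\mathcal Tx)(h)=\mathbb E_g\,\phi_g\big(x(g^{-1}h)\big).$$
Put $\rho_0(h)=\phi_h(\rho)$ and $\rho_m=\mathcal T^m\rho_0$. Then $\rho_m(a)$ is the average state after step 3.

Fix $X\in\mathcal P$, and let $\bar q(m|b)=\operatorname{Tr}[E\rho_m(X^b)]$ for $b\in\{0,1\}$. Standard RB records $\bar q(m|0)$. The offset-free signal of Ref. [2] is
$$\bar q(m)=\bar q(m|0)-\bar q(m|1).$$

## III. Estimating the decay rate

Our main result describes the average state itself. It is proved in Sec. V.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $n\ge1$, and let $(\phi_g)_{g\in G}$ be $n$-qubit channels with $\gamma\le1/100$. There is a number $p\in[1-4\gamma,1]$, depending only on the channels, with $|p-f|\le u-f^2$. For every state $\rho$, there are Hermitian matrices $\Xi(a)$ such that*
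$$\Big\|\rho_m(a)-\mathbb E_{a'\in\mathcal P}\,\rho_m(a')-p^m\,\Xi(a)\Big\|_1\le C_0(3\gamma)^{(m-3)/2}$$
*for all $a\in\mathcal P$ and all $m\ge4$.*

Subtracting the cases $a=\mathbb 1$ and $a=X$ gives
$$|\bar q(m)-Ap^m|\le2C_0(3\gamma)^{(m-3)/2}\qquad(m\ge4), \tag{3}$$
where $A=\operatorname{Tr}[E(\Xi(\mathbb 1)-\Xi(X))]$.

The theorem also covers the second method of Ref. [2] when its compiled gates $X_1,\dots,X_k$ are Paulis. For any POVM $\{E_1,\dots,E_k\}$, the signal $k^{-1}\sum_j\operatorname{Tr}[E_j\rho_m(X_j)]$ is within $C_0(3\gamma)^{(m-3)/2}$ of $A'p^m+1/k$ for some constant $A'$.

As usual for gate-dependent noise, $1-p$ need not be comparable to $\gamma$ [4]. If every error is a Pauli channel, however, then $u-f^2\le4\mathbb E\gamma_g^2$, so $p$ and $f$ agree to first order.

We can now apply the ratio estimator of Ref. [2] without assuming the decay model.

**Algorithm 1.** Fix a shortest length $m_1\ge4$ and parameters $\alpha,\epsilon,\delta>0$.

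1. Estimate $\bar q(m_1)$ to within $\alpha\epsilon$, with failure probability at most $\delta/2$. Call the estimate $\hat q_0$.
2. For $i=1,2,\dots$, estimate $\bar q(m_1+2^i)$ to within $\alpha\epsilon$, with failure probability at most $\delta/[2(i+1)^2]$. Call the estimate $\hat q_i$.
3. Stop at the first $i=\ell$ with $\hat q_\ell\le\hat q_0/3$, and return $\hat r=1-(\hat q_\ell/\hat q_0)^{1/2^\ell}$.

**Corollary 2.** *In the setting of Theorem 1, suppose that $r=1-p>0$, that $\bar q(m_1)\ge\alpha$, and that $C_0(3\gamma)^{(m_1-3)/2}\le\alpha\epsilon$. If $\epsilon$ is below a sufficiently small absolute constant, then with probability at least $1-\delta$, Algorithm 1 achieves $|\hat r-r|=O(\epsilon r)$ using*
$$O\!\left(\frac1{\alpha^2\epsilon^2}\log\frac1r\,\log\frac{\log(1/r)}\delta\right)$$
*measurements. The implied constants are absolute.*

*Proof.* With probability at least $1-\delta$, all the estimates succeed. By Eq. (3), each is then within $3\alpha\epsilon$ of the corresponding $Ap^m$, and $Ap^{m_1}\ge\alpha(1-2\epsilon)$. Hence $\hat q_i/\hat q_0=p^{2^i}+O(\epsilon)$.

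Since $p\ge0.96$, we have $\ell\ge2$. The stopping rule at steps $\ell-1$ and $\ell$ gives
$$\tfrac19-O(\epsilon)\le p^{2^\ell}\le\tfrac13+O(\epsilon).$$
Thus $\ell=O(\log(1/r))$ and $\log(1-\hat r)=(1+O(\epsilon))\log p$, which gives the stated precision. Hoeffding's inequality gives the number of measurements. ∎

In particular, the choice $m_1=4$ is justified for every $n$ once $\gamma\le c(\alpha\epsilon)^2$.

## IV. Limits of the decay model

The first two examples use the gentle measurement lemma. If a projective measurement gives a specified outcome with probability $1-\epsilon$, inserting it before a gate changes the output by $O(\sqrt\epsilon)$ in trace norm, whatever is done on the other outcomes. These errors add along a sequence.

We first show that offset elimination is essential. The construction adapts the idea in Ref. [6] of hiding dynamics in a small subspace.

**Proposition 3.** *Fix an integer $K$ and numbers $p_0,c_1,\dots,c_K\in[0,1]$. There are $n$-qubit gate sets, states, effects and Paulis $X$ such that, as $n\to\infty$, we have $\gamma\to1-p_0$ and*
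$$\bar q(m|0)\to\tfrac12\big(p_0^{m+1}+c_m\big),\qquad\bar q(m)\to\tfrac12p_0^{m+1}\qquad(1\le m\le K).$$

*Proof.* Label the computational basis $|0\rangle,\dots,|d-1\rangle$. Each gate first measures the projectors onto $|1\rangle,\dots,|K+1\rangle$ and their common complement. On outcome $j$ it prepares $|j+1\rangle$. On the complement it applies $U_g$, followed by depolarizing noise with parameter $p_0$. Take
$$\rho=\tfrac12\big(|0\rangle\langle0|+|1\rangle\langle1|\big),\qquad E=|0\rangle\langle0|+\sum_{m=1}^Kc_m|m+2\rangle\langle m+2|,$$
and let $X$ flip every qubit. Since $K/d\to0$, we have $\gamma\to1-p_0$.

The component $|1\rangle$ ends in $|m+2\rangle$ and contributes $c_m/2$ to both signals. For the component $|0\rangle$, compare with the same gates without the inserted measurement. The input to every gate after the first is maximally mixed on average, so the measurements cause a total error $O(m\sqrt{K/d})$. This component therefore contributes $p_0^{m+1}/2+o(1)$ for $b=0$ and $o(1)$ for $b=1$. ∎

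Choosing $c_m=p_1^{m+1}-p_0^{m+1}$ with $p_1\in[p_0,1]$ makes standard RB display a clean exponential with an arbitrarily small error rate. The offset-free signal still decays with parameter $p_0$.

Next, some minimum sequence length is necessary.

**Proposition 4.** *For every $\epsilon>0$, there are a number of qubits, a gate set with $\gamma\le\epsilon$, a state, an effect and a Pauli $X$ such that $\bar q(2)\ge1-\epsilon$ and $|\bar q(4)|\le\epsilon$.*

Since $p\ge1-4\gamma$, Eq. (3) cannot be extended to $m=2$ with any bound that vanishes with $\gamma$ uniformly in $n$.

*Proof.* Fix $k$ and let $n\to\infty$. Let $\Theta_g=\omega_g(|0\rangle\langle0|^{\otimes k}\otimes\mathbb 1)$, which projects onto a stabilizer code with $k$ generators. For all but a fraction $o(1)$ of the $g$, the bit-flip parts of these generators span a $k$-dimensional space $W_g\subset\mathbb F_2^n$. For such $g$, every vector $\Theta_g|y\rangle$ is nonzero and supported on $y+W_g$.

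A random subset of $\mathbb F_2^n$ of density $1/n$ contains a coset of a given $W_g$ with probability $1-(1-n^{-2^k})^{d/2^k}\to1$. We can therefore fix a set $\Omega$ of size $o(d)$ such that, for all but a fraction $o(1)$ of the $g$, the range of $\Theta_g$ contains a unit vector $\chi_g$ supported on $\Omega$. For the remaining $g$, choose $\chi_g$ arbitrarily.

Let $\rho$ and $E$ project onto two distinct basis states outside $\Omega$. Let $X$ flip the first qubit, and fix a non-identity Pauli $Z$. The gate $g$ first measures whether its input is in the support of $\rho$, in the span of $\Omega$, or in the complement of both.

- In the first case, it prepares $\chi_g$.
- In the second case, it applies $ZU_g$.
- In the third case, it measures the projector $Z\Theta_{g^{-1}}Z$. It prepares the state $E$ if this test succeeds, and applies $U_g$ otherwise.

The Kraus operator of the last branch shows that $\gamma\le2^{1-k}+o(1)$.

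Up to an error $o(1)$, the state after two gates is $ZU_{g_2}\chi_{g_1}$. It is maximally mixed on average and lies in the range of $Z\Theta_{g_2g_1}Z$. If all later gates were ideal, the final state would be
$$X^b\,\omega_{g_2g_1}^{-1}(Z)\,U_{g_1}^\dagger\chi_{g_1}.$$
Given $g_1$, the middle factor is a uniformly random non-identity Pauli, up to sign. So $E$ would occur with probability $O(1/d)$.

For $m=2$, the last gate tests $Z\Theta_{g_2g_1X^b}Z$. This test succeeds with probability $1-o(1)$ for $b=0$ and $o(1)$ for $b=1$. Hence $\bar q(2)\to1$.

For $m=4$, compare with the process in which gates 3, 4 and 5 are ideal. Their inputs are maximally mixed on average, so the third case occurs with probability $1-o(1)$. The tests in gates 3 and 4 are independent of their inputs and succeed with probability $2^{-k}$. The test in gate 5 succeeds with probability
$$\mathbb E\big\|\Theta_{g_2g_1X^b}\,\omega_{g_4g_3}^{-1}(Z)\,ZU_{g_2}\chi_{g_1}\big\|^2\le2^{-k}+o(1),$$
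again by averaging over a random Pauli. Thus $|\bar q(4)|\le O(2^{-k/2})+o(1)$. Take $k$ large and then $n$ large. ∎

Finally, the factor $\sqrt{3\gamma}$ per gate can be improved by at most a constant.

**Proposition 5.** *There are single-qubit gate sets with $\gamma\to0$ and perfect SPAM such that, for all real $A$ and $p$,*
$$\limsup_{m\to\infty}|\bar q(m)-Ap^m|^{1/m}\ge(1-o(1))\sqrt{2\gamma/9}.$$

*Proof.* Follow each of the four diagonal Clifford gates by a rotation through $\theta$ about the $z$ axis, and leave the other twenty gates ideal. Then $\gamma=\sin^2(\theta/2)/6$. Take $\rho=E=|0\rangle\langle0|$, and let $X$ be the bit flip.

By induction, the Bloch vector of $\rho_m(h)$ is obtained from that of $\omega_h(\rho)$ by multiplying its $z$ component by a real number $t_m$ and its $x+iy$ component by a complex number $\zeta_m$. With $b=(e^{i\theta}-1)/6$, the recursion is
$$t_0=\zeta_0=1,\qquad t_{m+1}=\tfrac13(t_m+2\operatorname{Re}\zeta_m),\qquad\zeta_{m+1}=t_{m+1}+b\zeta_m .$$
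We have $\bar q(m)=t_m$, and
$$\sum_{m\ge0}t_mz^m=\left[1-\frac z3\left(1+\frac1{1-bz}+\frac1{1-\bar bz}\right)\right]^{-1}.$$

Put $z=w/\theta$. As $\theta\to0$, the expression in square brackets, multiplied by $-3\theta/w$, converges to $1+2/(1+w^2/36)$. This limit vanishes at $w=\pm6\sqrt3\,i$. By Hurwitz's theorem, the generating function has two non-real poles of modulus $(6\sqrt3+o(1))/\theta$. Subtracting $A/(1-pz)$ leaves these poles in place. The Cauchy–Hadamard formula and $\gamma\sim\theta^2/24$ give the claim. ∎

## V. Proof of the decay model

We prove Theorem 1 through six lemmas. We assume $\gamma>0$, since the theorem is immediate for ideal gates.

### A. Representations that survive offset elimination

**Lemma 6.** *Every irreducible representation of $G$ that is nontrivial on $\mathcal P$ has dimension at least $N$. If it is not equivalent to $\omega$, its dimension is at least $cd^4$.*

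*Proof.* The nontrivial characters of $\mathcal P$ are labelled by the Paulis $Z$, and $G$ permutes them transitively. The stabilizer of one of them is $G_Z=\{g:\omega_g(Z)=\pm Z\}$, and the sign in this definition extends the character to $G_Z$.

By the Clifford correspondence and Gallagher's theorem [11, Theorem 6.11 and Corollary 6.17], the representations in question are induced from $\mathrm{sign}\otimes\pi$, where $\pi$ is an irreducible representation of $H=G_Z/\mathcal P$. Their dimensions are $N\dim\pi$, and the trivial $\pi$ gives $\omega$. It remains to show that $\dim\pi\ge cd^2$ for nontrivial $\pi$. By adjusting $c$, we may assume $n\ge5$.

The group $H$ is the stabilizer of a nonzero vector $z$ in $\mathrm{Sp}(2n,2)$. Choose $z'$ with $\langle z,z'\rangle=1$, and let $H_0\cong\mathrm{Sp}(2n-2,2)$ be the subgroup fixing both vectors. We claim that the normal closure of $H_0$ is $H$.

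Write $t_v(y)=y+\langle y,v\rangle v$. Any $y$ with $\langle z,y\rangle=1$ can be carried to $z'$ by transvections $t_v$ with $v\perp z$: apply $t_z$ if necessary to arrange $\langle y,z'\rangle=1$, and then apply $t_{y+z'}$. So these transvections and $H_0$ generate $H$. By Witt's theorem, those with $v\ne z$ are conjugate in $H$ to elements of $H_0$. Finally, the seven transvections of a three-dimensional isotropic subspace containing $z$ commute and multiply to the identity, so $t_z$ is a product of the others. This proves the claim.

A nontrivial $\pi$ is therefore nontrivial on $H_0$. Landazuri and Seitz [12] proved that, for $k\ge4$, every nontrivial complex representation of $\mathrm{Sp}(2k,2)$ has dimension at least $2^{k-2}(2^{k-1}-1)$. Take $k=n-1$. ∎

The next lemma is a matrix-valued form of the standard mixing estimate for quasirandom groups [13].

**Lemma 7.** *Let $\pi$ be a unitary representation of $G$. Let $\Pi$ be the orthogonal projector onto an invariant subspace whose irreducible constituents all have dimension at least $D$. For any matrices $x_j,y_i$ and linear maps $\psi_g$,*
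$$\Big|\mathbb E_g\sum_{i,j}(\pi(g)\Pi)_{ij}\operatorname{Tr}[y_i\psi_g(x_j)]\Big|^2\le\frac{\mathbb E\|\psi_g\|_2^2}{D}\sum_j\|x_j\|_2^2\sum_i\|y_i\|_2^2 .$$

*Proof.* For $v$ in the range of $\Pi$, the positive operator $\mathbb E\,\pi(g)vv^\dagger\pi(g)^\dagger$ commutes with $\pi$ and has trace $\|v\|^2$. Each of its nonzero eigenvalues has multiplicity at least $D$. Hence $\mathbb E|w^T\pi(g)\Pi v|^2\le\|v\|^2\|w\|^2/D$ for all vectors $v,w$. Now expand the traces in matrix entries, use Cauchy–Schwarz to separate the entries of $\psi_g$, and apply this bound to each pair of entries of $(x_j)_j$ and $(y_i)_i$. ∎

Every matrix-valued function on $G$ has an orthogonal decomposition
$$x=x^{\rm inv}+x^{\rm ad}+x^{\rm big}.$$
Here $x^{\rm inv}(h)=\mathbb E_{a\in\mathcal P}\,x(ha)$ collects the representations that are trivial on $\mathcal P$. The part belonging to $\omega$ is
$$x^{\rm ad}(h)=\sum_{P,Z}\omega(h)_{PZ}\,x_{PZ},\qquad x_{PZ}=N\,\mathbb E_h\,\omega(h)_{PZ}\,x(h),$$
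and $x^{\rm big}$ is the remainder. We say that $x$ has *adjoint type* if $x=x^{\rm ad}$. Schur orthogonality and Bessel's inequality give the operator inequality
$$\frac1N\sum_{P,Z}x_{PZ}^\dagger x_{PZ}\le\mathbb E\,x^\dagger x, \tag{4}$$
with equality for functions of adjoint type.

The operator $\mathcal T$ combines left translations with pointwise linear maps, so it preserves this decomposition. The functions $\rho_m^{\rm ad}$ and $\rho_m^{\rm big}$ take traceless Hermitian values.

### B. The dominant eigenvalue

Let $\mathcal L$ be the space of linear maps on traceless matrices, with inner product $\langle L,L'\rangle=\operatorname{Tr}(L^\dagger L')/N$ and corresponding norm $\|L\|$. Define
$$FL=\mathbb E_g\,\phi_gL\omega_g^{-1},\qquad F_0L=\mathbb E_g\,\omega_gL\omega_g^{-1}=\langle\mathrm{id},L\rangle\,\mathrm{id}.$$

We identify $L\otimes\tau$, for traceless $\tau$, with the function $h\mapsto L(\omega_h(\tau))$. This is an isomorphism onto the traceless functions of adjoint type. Any operator on $\mathcal L$ acts on such functions through the first factor, and $\mathcal T$ acts as $F$. We call an operator on $\mathcal L$ *real* if it sends Hermiticity-preserving maps to Hermiticity-preserving maps.

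The following lemma uses the Parseval argument of Ref. [7].

**Lemma 8.** *If $\gamma\le1/100$, then $F$ has an eigenvalue $p\in[1-4\gamma,1]$ with $|p-f|\le\kappa^2$. There is a real rank-one idempotent $J$ with $FJ=JF=pJ$ such that $R_k=F^k(1-J)$ satisfies, for all $k\ge0$,*
$$\|R_kL\|\le C(3\gamma)^{k/2}\|L\|,\qquad\|F_0R_kL\|\le C(3\gamma)^{(k+1)/2}\|L\|.$$

*Proof.* As a matrix, $F=\mathbb E\,\phi(g)\otimes\omega(g)$. Bessel's inequality and Eq. (2) give $\|F\|_2^2\le u\le1$ and $\|F-fF_0\|_2\le\kappa$. Relative to $\mathrm{id}$ and its orthogonal complement, $F$ is therefore a real block matrix
$$F=\begin{pmatrix}f&b^T\\ e&K\end{pmatrix},\qquad\|b\|^2+\|e\|^2+\|K\|_2^2\le\kappa^2 .$$

The assumption on $\gamma$ gives $f-2\kappa\ge0.66$. For $|t-f|\le\kappa$ we then have
$$|b^T(t-K)^{-1}e|\le\kappa^2/1.32\le\kappa.$$
By the intermediate value theorem, the equation $p=f+b^T(p-K)^{-1}e$ has a solution with $|p-f|\le\kappa^2/1.32$. This $p$ is an eigenvalue, with right and left eigenvectors
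$$v=\big(1,(p-K)^{-1}e\big),\qquad l=(1,l'),\quad l'=b^T(p-K)^{-1}.$$
In particular, $1-4\gamma\le p\le\|F\|_2\le1$.

The second components of $v$ and $l$ have norm at most $\kappa/0.66\le1/4$. Hence $J=vl/(lv)$ has operator norm at most 2. The range of $1-J$ consists of the vectors $(-l'y,y)$, and on it $F$ sends $y$ to $(K-el')y$. We have
$$\|K-el'\|_\infty\le\|K\|_2+\|e\|/4\le\sqrt{17/16}\,\kappa\le\sqrt{3\gamma}.$$
This proves the first bound. The second follows from $\|l'\|\le C\sqrt\gamma$. ∎

Lemma 8 gives contraction in a Frobenius norm. Converting it directly to the trace norm would cost a factor $\sqrt d$. The next three lemmas avoid this loss.

### C. A second-moment inequality

Let $V_g:\mathbb C^d\to\mathbb C^d\otimes\mathcal E$ be operators with $\|V_g\|_\infty\le2$, where $\mathcal E$ is an auxiliary space. Put
$$\psi_g=\operatorname{Tr}_{\mathcal E}(V_g\cdot V_g^\dagger),\qquad\eta^2=\min_{t\in\{0,1\}}\mathbb E\|\psi_g-t\omega_g\|_2^2 .$$
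Let $M$ and $x$ be $d\times d$ matrix-valued functions on $G$, with $M$ Hermitian and at least one of the two of adjoint type. Suppressing identities on $\mathcal E$, set
$$T_g=\mathbb E_h\,M(gh)V_gx(h).$$

We bound $T_g$ in terms of
$$\mathsf M_Z=\sum_QQ\otimes M_{QZ}=N\,\mathbb E_h\,\omega_h(Z)\otimes M(h),$$
the analogous matrices $\mathsf x_Z$, and
$$H_g=\frac1{N^2d^3}\Big\|\sum_Z\mathsf M_Z(U_g\otimes V_g)\mathsf x_Z\Big\|_2^2 .$$
Let $H'_g$ be the same expression with every matrix in the first tensor factor complex conjugated.

**Lemma 9.** *With this notation,*
$$\mathbb E\|T_g\|_2^2\le\mathbb E(H_g+H_g')+\frac4N\operatorname{Tr}(\mathbb EM^2)\operatorname{Tr}(\mathbb Ex^\dagger x)+\frac{C(1+\eta)}{d^2}\,\|\mathbb EM^2\|_2\,\|\mathbb Ex^\dagger x\|_2 .$$

*Proof.* We first decompose $\omega\otimes\omega$. Its full decomposition is known [14], but we need only a small part.

The vectors fixed by $\mathcal P$ are spanned by the $P\otimes P$. Let $\Pi_{\rm diag}$ project onto this span, and let $\Pi_1$ project onto $\sum_PP\otimes P$.

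Comparing characters of $\mathcal P$ shows that an intertwiner $\omega\otimes\omega\to\omega$ annihilates each $P\otimes P$ and sends every other $P\otimes Q$ to a multiple of $PQ$. By Witt's theorem, the multiple depends only on whether $P$ and $Q$ commute. Thus the intertwiners are spanned by the multiplication maps $\mu_+$ and $\mu_-$, restricted respectively to distinct commuting pairs and to anticommuting pairs. Counting pairs with a given product shows that
$$\mu_+^\dagger\mu_+=(d^2/2-2)\Pi_+,\qquad\mu_-^\dagger\mu_-=(d^2/2)\Pi_-,$$
where $\Pi_\pm$ project onto copies of $\omega$. For $n=1$ we set $\Pi_+=0$.

Let $\Pi_{\rm big}=1-\Pi_{\rm diag}-\Pi_+-\Pi_-$. Its range contains no copy of $\omega$ and no nonzero vector fixed by $\mathcal P$. By Lemma 6, all its constituents have dimension at least $cd^4$.

Define $\Lambda_{P'Q',PQ}=\operatorname{Tr}(Q'P'PQ)/d^3$. The entries connecting a commuting pair to an anticommuting pair are imaginary, so
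$$\Lambda+\bar\Lambda=\frac2{d^2}\big(\mu_+^\dagger\mu_++\mu_-^\dagger\mu_-+N\Pi_1\big).$$
Consequently
$$1=\Lambda+\bar\Lambda-\frac{2N}{d^2}\Pi_1+\Pi_{\rm diag}+\frac4{d^2}\Pi_++\Pi_{\rm big}. \tag{5}$$

Now put
$$W_g(P',P)=\sum_{Q,Z}\omega(g)_{QP'}M_{QZ}V_gx_{PZ}.$$
Schur orthogonality gives $T_g=N^{-1}\sum_PW_g(P,P)$. For an operator $\Pi$ on the space of $\omega\otimes\omega$, define
$$\mathcal Q_g(\Pi)=\frac1{N^2}\sum_{P',Q',P,Q}\Pi_{P'Q',PQ}\operatorname{Tr}\big[W_g(Q',Q)^\dagger W_g(P',P)\big].$$
Then $\mathcal Q_g(1)=\|T_g\|_2^2$. We evaluate $\mathcal Q_g$ on each term of Eq. (5).

First,
$$\mathcal Q_g(\Lambda)=\frac1{N^2d^3}\Big\|\sum_{P',P}P'P\otimes W_g(P',P)\Big\|_2^2=H_g,$$
because $\sum_{P'}\omega(g)_{QP'}P'=U_g^\dagger QU_g$. In the same way, $\mathcal Q_g(\bar\Lambda)=H'_g$. The quantity $\mathcal Q_g(\Pi_1)$ is a sum of squared norms, so its contribution is nonpositive and can be dropped.

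Second, $\mathcal Q_g(\Pi_{\rm diag})=N^{-2}\sum_P\|W_g(P,P)\|_2^2$. Up to sign, $\omega_g(P)$ is a uniformly random non-identity Pauli. Cauchy–Schwarz in $Z$ gives
$$\mathbb E\,\mathcal Q_g(\Pi_{\rm diag})\le\frac4{N^3}\sum_{Q,Z}\|M_{QZ}\|_2^2\sum_{P,Z}\|x_{PZ}\|_2^2 .$$
By Eq. (4), this is at most the second term in the lemma.

Finally, for any $\Pi$ we can write
$$\mathcal Q_g(\Pi)=\frac1{N^2}\sum_{Z,Z'}\ \sum_{P',Q',P,Q}\big(\omega(g)^{\otimes2}\Pi\big)_{P'Q',PQ}\operatorname{Tr}\big[M_{Q'Z'}M_{P'Z}\,\psi_g(x_{PZ}x_{QZ'}^\dagger)\big].$$
Summing over all indices, Eq. (4) gives
$$\sum\|M_{Q'Z'}M_{P'Z}\|_2^2\le N^2\|\mathbb EM^2\|_2^2,\qquad\sum\|x_{PZ}x_{QZ'}^\dagger\|_2^2\le N^2\|\mathbb Ex^\dagger x\|_2^2 .$$
For a projector as in Lemma 7, apply that lemma for each $(Z,Z')$ and then use Cauchy–Schwarz. The result is
$$|\mathbb E\,\mathcal Q_g(\Pi)|\le\big(\mathbb E\|\psi_g\|_2^2/D\big)^{1/2}\,\|\mathbb EM^2\|_2\,\|\mathbb Ex^\dagger x\|_2 .$$

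For $\Pi_+$, take $D=N$ and use $\|\psi_g\|_2\le4d$ from Eq. (1). This term carries the coefficient $4/d^2$. For $\Pi_{\rm big}$, take $D=cd^4$. In that case Schur orthogonality allows us to replace $\psi_g$ by $\psi_g-t\omega_g$ before applying the bound. Together these two contributions give the last term in the lemma. ∎

### D. The end of the sequence

For $L\in\mathcal L$, define
$$\|L\|_\star=\max\big\{\mathbb E_h\|L(\omega_h(\tau))\|_1:\ \operatorname{Tr}\tau=0,\ \|\tau\|_1\le1\big\}.$$
Note that $\|\mathrm{id}\|_\star=1$. The next lemma shows that one noisy gate converts a Frobenius bound into a bound on this norm.

**Lemma 10.** *For every $L\in\mathcal L$, we have $\|(F-F_0)L\|_\star\le C\sqrt\gamma\,\|L\|$.*

*Proof.* By taking real and imaginary parts, we may assume that $L$ preserves Hermiticity, that $\|L\|=1$, and that $\tau$ is traceless and Hermitian with $\|\tau\|_1\le1$. By duality, it suffices to bound
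$$\mathbb E_{g,h}\operatorname{Tr}\big[M(gh)\,(\phi_g-\omega_g)\big(L(\omega_h(\tau))\big)\big] \tag{6}$$
for Hermitian $M$ with $\|M(h)\|_\infty\le1$.

We first specialize Lemma 9. Let $Y$ be any Hermiticity-preserving linear map from traceless matrices to $d\times d$ matrices, and put
$$x(h)=Y(\omega_h(\tau)),\qquad S=\frac1N\sum_PY(P)^2 .$$
Writing $\tau=\sum_Zt_ZZ$, we have $x_{PZ}=t_ZY(P)$ and $\sum_Zt_Z^2\le1/d$. Thus $\mathbb Ex^\dagger x\le S/d$. Moreover,
$$\sum_Z\mathsf M_Z(U_g\otimes V_g)\mathsf x_Z=\Big(N\,\mathbb E_h\,\omega_h(\tau)\otimes M(h)\Big)(U_g\otimes V_g)\Big(\sum_PP\otimes Y(P)\Big).$$
The first factor has operator norm at most $N/d$, since $\pm\omega_h(\tau)\otimes M(h)\le\omega_h(|\tau|)\otimes\mathbb 1$. The last factor has squared Frobenius norm $dN\operatorname{Tr}S$. Hence $H_g\le4\operatorname{Tr}S/d^2$, and the same argument applies to $H'_g$. Lemma 9 gives
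$$\mathbb E\|T_g\|_2^2\le\frac C{d^2}\left(\operatorname{Tr}S+\frac{\eta\|S\|_2}{\sqrt d}\right). \tag{7}$$

Next we compare each gate with its ideal version. If $K_j$ are Kraus operators of $\phi_g$, the vector $(\operatorname{Tr}U_g^\dagger K_j)_j$ has norm $d\sqrt{1-\gamma_g}$. Let $e_g$ be a unit vector in its direction, and put $\hat U_g=U_g\otimes e_g$. Write the Stinespring isometry $\sum_jK_j\otimes|j\rangle$ as $\hat U_g+\Delta_g$. Then
$$\|\Delta_g\|_\infty\le2,\qquad\|\Delta_g\|_2^2=2d\big(1-\sqrt{1-\gamma_g}\big)\le2d\gamma_g,$$
and
$$(\phi_g-\omega_g)(A)=\operatorname{Tr}_{\mathcal E}\big(\hat U_gA\Delta_g^\dagger+\Delta_gA\hat U_g^\dagger+\Delta_gA\Delta_g^\dagger\big).$$

The first two terms contribute $2\operatorname{Re}\mathbb E\operatorname{Tr}(\Delta_g^\dagger T_g)$ to expression (6), where $V_g=\hat U_g$ and $Y=L$. Here $\eta=0$ and $\operatorname{Tr}S=d$. By Eq. (7) and Cauchy–Schwarz, this contribution has magnitude at most $C\sqrt\gamma$.

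For the third term we use a factorization of the kind that appears in the study of noncommutative Khintchine inequalities [15]. Over Hermitian families $(Y(P))_P$, minimize
$$\frac23\operatorname{Tr}\big[(\gamma^{-1/2}\mathbb 1+S)^{3/2}\big]-\frac1N\sum_P\operatorname{Tr}[L(P)Y(P)].$$
This function is smooth and grows cubically in $Y$, so it has a minimizer. Setting its gradient to zero gives
$$L(P)=Y(P)w+wY(P),\qquad w=(\gamma^{-1/2}\mathbb 1+S)^{1/2}.$$
Since $\operatorname{Tr}[wY(P)wY(P)]\ge0$, we obtain
$$d=\frac1N\sum_P\|L(P)\|_2^2\ge2\operatorname{Tr}(w^2S)=2\gamma^{-1/2}\operatorname{Tr}S+2\|S\|_2^2 .$$
Thus $\operatorname{Tr}S\le d\sqrt\gamma$ and $\|S\|_2\le\sqrt d$.

With this $Y$ and with $V_g=\Delta_g$, the third term contributes $2\operatorname{Re}\mathbb E\operatorname{Tr}[(\Delta_gw)^\dagger T_g]$ to expression (6). By Eq. (1), $\eta^2\le\mathbb E\|\Delta_g\|_2^4\le4\gamma d^2$. Equation (7) then gives
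$$\mathbb E\|T_g\|_2^2\le C\sqrt\gamma/d.$$
The matrix $\Sigma=\mathbb E\Delta_g^\dagger\Delta_g$ satisfies $\operatorname{Tr}\Sigma\le2\gamma d$ and $\|\Sigma\|_\infty\le4$, so $\|\Sigma\|_2^2\le8\gamma d$. Therefore
$$\mathbb E\|\Delta_gw\|_2^2=\gamma^{-1/2}\operatorname{Tr}\Sigma+\operatorname{Tr}(\Sigma S)\le5d\sqrt\gamma .$$
By Cauchy–Schwarz, the third contribution is also at most $C\sqrt\gamma$. ∎

### E. The start of the sequence

The next lemma holds for arbitrary channels, with no assumption on $\gamma$.

**Lemma 11.** *Let $R$ be a real operator on $\mathcal L$ with $\|RL\|_\star\le s\|L\|$ for all $L$. Then*
$$\mathbb E_h\|(R\rho_2^{\rm ad})(h)\|_1\le Cs .$$

*Proof.* We first construct a norm on test functions that controls their pairing with $\rho_1$. We then show that $R$, together with one further gate, produces test functions that are bounded in this norm.

*Step 1: the norm.* For an operator $\mathbf M$ on $(\mathbb C^d)^{\otimes3}$, define the matrix-valued function
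$$[\mathbf M](h)=d\,\langle U_h|\mathbf M|U_h\rangle,$$
where $|U\rangle=\sum_{i,j}U_{ij}|i\rangle|j\rangle$ lies in factors 2 and 3. Since $\langle U|Q\otimes Z^T|U\rangle=\operatorname{Tr}(U^\dagger QUZ)$, a function $M$ of adjoint type equals $[\mathbf M]$ for
$$\mathbf M=\frac1{d^2}\sum_{Q,Z}M_{QZ}\otimes Q\otimes Z^T .$$
We call operators of this form *reduced*. For general $\mathbf M$, let $\mathbf M^\circ$ be the reduced operator obtained by taking traceless parts in factors 2 and 3. Then
$$[\mathbf M]=\operatorname{Tr}_{23}\mathbf M+[\mathbf M^\circ]. \tag{8}$$

Define a norm by
$$\nu(\mathbf M)^2=d\max_{\|\xi\|=1}\sum_{i,j,k}\big\|\langle\xi,i|\mathbf M|j,k\rangle\big\|_\infty^2 .$$
Here $i,j,k$ label computational basis vectors, and each block $\langle\xi,i|\mathbf M|j,k\rangle$ acts on factor 3. Let $\Gamma$ denote transposition of factors 2 and 3. For Hermitian $\mathbf M$,
$$\nu(\mathbf M^2)\le\nu(\mathbf M)^2,\quad\nu(\mathbf M^\Gamma)=\nu(\mathbf M),\quad\nu(\mathbf M^\circ)\le4\nu(\mathbf M),\quad\|\operatorname{Tr}_{23}\mathbf M^2\|_\infty\le\nu(\mathbf M)^2. \tag{9}$$

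The first property follows from block multiplication and Cauchy–Schwarz, because the squared norms of all $d^4$ computational-basis blocks sum to at most $\nu(\mathbf M)^2$. The second holds because $\Gamma$ exchanges $i$ with $k$ and transposes each block. For the third, each of the two traceless projections at most doubles $\nu$. The fourth follows from $\|A\|_2^2\le d\|A\|_\infty^2$, applied to each block.

*Step 2: the first two gates.* Put
$$\lambda(\mathbf M)=\mathbb E_h\operatorname{Tr}\big([\mathbf M](h)\rho_1(h)\big).$$
Let $\beta$ be the maximum of $|\lambda(\mathbf M)|$ over reduced Hermitian $\mathbf M$ with $\nu(\mathbf M)\le1$. It is finite by compactness. We claim that $\beta\le C$.

Take such an $\mathbf M$, and let $M=[\mathbf M]$. Let $V_g$ be a Stinespring isometry of $\phi_g$. Put $\sigma=\mathbb E\rho_0(h)$ and $x(h)=\rho_0(h)\sigma^{-1/2}$, with the inverse taken on the support of $\sigma$. Then
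$$\lambda(\mathbf M)=\mathbb E\operatorname{Tr}\big[(V_g\sigma^{1/2})^\dagger T_g\big],\qquad\text{so}\qquad|\lambda(\mathbf M)|^2\le\mathbb E\|T_g\|_2^2 .$$
We have $\mathbb Ex^\dagger x\le\mathbb 1$ and $\eta\le d$. By Eq. (9), we also have $\mathbb EM^2=(d^2/N)\operatorname{Tr}_{23}\mathbf M^2\le\frac43\mathbb 1$. The last two terms in Lemma 9 are therefore bounded by an absolute constant.

To bound $H_g$, write $H_g=d^{-3}\|\mathbb E_hA_hB_h\|_2^2$, where
$$A_h=\sum_{Q,Z}QU_gU_hZ\otimes M_{QZ}V_g\rho_0(h)^{1/2},\qquad B_h=U_h^\dagger\otimes\rho_0(h)^{1/2}\sigma^{-1/2}.$$
Since $\mathbb E_hB_h^\dagger B_h\le\mathbb 1$, the operator Cauchy–Schwarz inequality gives $H_g\le d^{-3}\mathbb E_h\|A_h\|_2^2$. Expanding the norm,
$$\begin{aligned}\frac{\|A_h\|_2^2}{d^3}&=\frac1{d^3}\sum_{Q,Z,Q',Z'}\operatorname{Tr}\big(U_{gh}^\dagger Q'QU_{gh}ZZ'\big)\operatorname{Tr}\big[M_{Q'Z'}M_{QZ}\,\phi_g(\rho_0(h))\big]\\&=\operatorname{Tr}\big([\mathbf M^2](gh)\,\phi_g(\rho_0(h))\big).\end{aligned}$$
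Thus $\mathbb EH_g\le\lambda(\mathbf M^2)$.

For $H'_g$, the first trace in the sum is replaced by its complex conjugate $\operatorname{Tr}(U_{gh}^\dagger QQ'U_{gh}Z'Z)$. This gives $\mathbb EH'_g\le\lambda\big(((\mathbf M^\Gamma)^2)^\Gamma\big)$.

By Eqs. (8) and (9), each of these two bounds is at most $1+4\beta$. Maximizing over $\mathbf M$ yields
$$\beta^2\le8\beta+C,$$
which proves the claim.

*Step 3: the third gate.* Choose Hermitian contractions $O(h)$ that attain the trace norms in the statement. Let $\flat$ denote the traceless part. For functions $y$ of adjoint type, define
$$\Phi(y)=\mathbb E_h\operatorname{Tr}\big[O(h)\,(RFy^\flat)(h)\big].$$
This functional is real on Hermitian $y$. Hence $\Phi(y)=\mathbb E\operatorname{Tr}[M(h)y(h)]$ for a Hermitian function $M=[\mathbf M]$, with $\mathbf M$ reduced. The quantity to be bounded is $\Phi(\rho_1^{\rm ad})=\lambda(\mathbf M)$. By Step 2, it suffices to show that $\nu(\mathbf M)\le4s$.

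For matrices $A$ and $B$, define $L_{A,B}\in\mathcal L$ by $L_{A,B}(\tau)=\operatorname{Tr}(B\tau)A^\flat$. For any matrix $\tau$,
$$\begin{aligned}\operatorname{Tr}[\mathbf M(A\otimes B\otimes\tau^T)]&=\frac Nd\,\mathbb E_h\operatorname{Tr}[M(h)A]\operatorname{Tr}[B\,\omega_h(\tau^\flat)]\\&=\frac Nd\,\mathbb E_h\operatorname{Tr}\big[O(h)\,(RFL_{A,B})(\omega_h(\tau^\flat))\big].\end{aligned}$$
Since $\|\tau^\flat\|_1\le2\|\tau\|_1$, the choice $A=|j\rangle\langle\xi|$ and $B=|k\rangle\langle i|$ gives
$$\big\|\langle\xi,i|\mathbf M|j,k\rangle\big\|_\infty\le\frac{2sN}d\,\|FL_{A,B}\|.$$

The sum of $\|FL_{A,B}\|^2$ over an orthonormal basis of matrices $B$ does not depend on the basis. Evaluating it on normalized Paulis and using Bessel's inequality,
$$\sum_{i,k}\|FL_{A,|k\rangle\langle i|}\|^2=\frac1N\sum_{P,Q}\big\|\mathbb E_g\,\omega(g)_{PQ}\,\phi_g(A^\flat)\big\|_2^2\le\frac{\mathbb E\|\phi_g(A^\flat)\|_2^2}{N^2}\le\frac4{N^2}.$$
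The last step uses $\|\phi_g(A^\flat)\|_1\le\|A^\flat\|_1\le2$. Summing over the $d$ values of $j$ gives
$$\nu(\mathbf M)^2\le d\cdot d\cdot\Big(\frac{2sN}d\Big)^2\cdot\frac4{N^2}=16s^2,$$
as required. ∎

### F. Proof of Theorem 1

For $a\in\mathcal P$, we have $\rho_m^{\rm inv}(a)=\mathbb E_{a'\in\mathcal P}\,\rho_m(a')$. It therefore remains to control $\rho_m^{\rm big}(a)$ and $\rho_m^{\rm ad}(a)$. Channels contract the trace norm, so every function $x$ satisfies
$$\|(\mathcal Tx)(a)\|_1\le\mathbb E_h\|x(h)\|_1. \tag{10}$$

Consider first the large representations. On traceless functions with $x=x^{\rm big}$, Schur orthogonality allows us to replace $\phi_g$ by $\phi(g)-f\omega(g)$ in the definition of $\mathcal T$. Apply Lemma 7 to the left regular representation, with $D=\max(N,cd^4)$ from Lemma 6. By Eq. (2), $\mathcal T$ multiplies the norm $(\mathbb E\|x\|_2^2)^{1/2}$ of such a function by at most $\kappa\sqrt{N/D}$. Since $\mathbb E\|\rho_0^{\rm big}\|_2^2\le1$, Eq. (10) gives
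$$\|\rho_m^{\rm big}(a)\|_1\le\sqrt d\,\big(\kappa\sqrt{N/D}\big)^{m-1}\le C\kappa^{m-1}. \tag{11}$$

Now take $p$, $J$ and $R_k$ from Lemma 8, and set $\Xi=J\rho_0^{\rm ad}$. Then
$$\rho_m^{\rm ad}-p^m\Xi=F^m(1-J)\rho_0^{\rm ad}=\mathcal T\,R_{m-3}\,\rho_2^{\rm ad}.$$
For $k\ge1$, write $R_k=(F-F_0)R_{k-1}+F_0R_{k-1}$. Lemmas 8 and 10, together with $\|\mathrm{id}\|_\star=1$, give
$$\|R_kL\|_\star\le C(3\gamma)^{k/2}\|L\|.$$
Since $m\ge4$, we may take $k=m-3$. Lemma 11 and Eq. (10) then yield
$$\|\rho_m^{\rm ad}(a)-p^m\Xi(a)\|_1\le C(3\gamma)^{(m-3)/2}.$$
Adding Eq. (11) and using $\kappa^2\le3\gamma$ completes the proof. ∎

## VI. Conclusion

For uniformly sampled Clifford gates with static, Markovian, trace-preserving noise, a small mean infidelity makes the offset-free decay model accurate from $m=4$ onward, uniformly in the number of qubits and in the SPAM errors. Standard RB has no such guarantee, and it can display a convincing exponential with the wrong rate. We therefore recommend compiling a Pauli into the sequences even when there are enough data to fit the offset.

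Several points remain unresolved. We have not optimized $C_0$ or the threshold $1/100$, so Theorem 1 establishes a scaling and does not supply practical error bars. Propositions 4 and 5 leave open the case $m=3$ and the best constant shift in the exponent. The proof also uses the full Clifford group and the absence of leakage, and we do not know how far these assumptions can be relaxed.
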